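# Maximum likelihood estimation given a complete collineation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that maximum likelihood estimation extends from samples to complete collineations in every self-adjoint Gaussian group model. These models include all matrix normal and tensor normal models. The estimate given a complete collineation is a complete quadric. It always exists, it is unique and equivariant, and it is determined by explicit graded likelihood equations. The proof rests on a perturbation theorem that holds for all data: the maximum likelihood estimate (MLE) is globally Lipschitz in the Thompson metric, and the optimal constant is that of a maximal split torus. For $m_1\times m_2$ matrix normal models the constant is $2m_1-1$ if $m_1<m_2$, and $m_1$ if $m_1=m_2$. Finally, we show that a directed Gaussian graphical model admits such an extension if and only if its graph has no unshielded collider. This settles the equivariant form of a problem of Bérczi, Hamilton, Reichenbach and Seigal.

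## 1. Introduction

We study maximum likelihood estimation in Gaussian models when the sample is degenerate. A sample of $n$ observations of $m$ variables is a linear map $f:\mathbb R^m\to\mathbb R^n$. If $f$ has a kernel, there may be no MLE, or infinitely many. Bérczi, Hamilton, Reichenbach and Seigal [BHRS23] proposed to supply the missing information by a complete collineation. This is a sequence of maps $f_1=f$, $f_2:\ker f_1\to\operatorname{coker}f_1$, and so on, ending with an injective map.

For models on directed acyclic graphs (DAGs), they turn a complete collineation into a perturbed sample $f+\epsilon f'$ and let $\epsilon$ tend to zero. The perturbation depends on an inner product on the space of variables, which the symmetries of the model do not preserve. They end by asking whether the group action on complete collineations gives rise to a statistical model in its own right [BHRS23, Section 10.2]. Its samples should be affine lifts of complete collineations, and its estimates should be unique and related to the usual MLEs. They suggest Gaussian group models as the setting.

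We construct such a model for every *self-adjoint group*. By this we mean a Zariski closed subgroup $G\subseteq \mathrm{GL}_m(\mathbb R)$ that contains the non-zero scalars and is closed under transposition. Every reductive group containing the scalars has this form in a suitable basis [Mos55]. Its Gaussian group model [AKRS21] is
$$\mathcal M_G=\{g^{\mathsf T}g : g\in G\}.$$
We also determine the DAG models for which the construction is possible.

**Why complete quadrics?** When no MLE exists given $f$, the MLEs given nearby samples degenerate, at different speeds in different directions. Their limit as a matrix is singular or infinite, so we keep their whole leading term. This consists of a complete quadric together with a list of rates.

We describe samples in the same way. A *weighted complete collineation* $\mathbf f$ is an affine lift $(f_1,\dots,f_t)$ together with rational rates $a_1<\dots<a_t$, for example $a_k=k-1$. A family of samples $Y(\epsilon)$ is *stabilising* for $\mathbf f$ if $\epsilon^{-a_k}Y(\epsilon)$ tends to $f_k$ on the domain of $f_k$, for every $k$. Precise definitions are in Section 2. An estimate depends on $\mathbf f$ alone only if all stabilising families agree on it.

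**Main results.** Our first main result says that they do agree.

**Theorem 1.1.** *Fix a self-adjoint group $G$ and a weighted complete collineation $\mathbf f$. The following hold in the model $\mathcal M_G$.*

*(a) There is a unique weighted complete quadric $\hat q(\mathbf f)$, called the* limit MLE given $\mathbf f$, *which is the leading term of the MLE given $Y(\epsilon)$ for every stabilising family $Y(\epsilon)$. The map $\hat q$ is $G$-equivariant.*

*(b) The graded likelihood equations of Definition 6.1 have a solution $(g,X)$. For every solution, $\hat q(\mathbf f)$ is the leading term of the geodesic ray $g^{\mathsf T}\epsilon^{2X}g$ in $\mathcal M_G$.*

*(c) If $a_1=0$, the likelihood given $f_1$ tends to its supremum along this ray. Moreover $\operatorname{tr}X\geq0$, with equality if and only if the supremum is finite.*

*(d) Suppose $f$ is not injective and has an MLE. Then the limit MLEs given the two-term collineations $(f,f_2)$, with rates $(0,1)$, are exactly the MLEs given $f$.*

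*(e) The leading terms of such rays parametrise a family of probability distributions on weighted complete collineations, and $\hat q$ is a consistent estimator for this family.*

The Hessian of the likelihood can degenerate along a stabilising family, so part (a) needs a perturbation bound that does not involve it. Our second main result provides one. The *Thompson distance* between positive semidefinite matrices is
$$d(S,S')=\inf\{\delta\ge 0: e^{-\delta}S\preceq S'\preceq e^{\delta}S\}.$$

**Theorem 1.2.** *Fix a self-adjoint group $G$. Let $\kappa(G)<\infty$ be the constant defined from its weights in (4.2).*

*(a) Let $S,S'$ be sample covariance matrices of any rank with $d(S,S')<\infty$. For every MLE $\Sigma$ given $S$ there is an MLE $\Sigma'$ given $S'$ with*
$$d(\Sigma,\Sigma')\le\kappa(G)\,d(S,S').$$

*(b) No smaller constant has this property, even for positive definite $S$ and $S'$.*

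*(c) For the $m_1\times m_2$ matrix normal model, $\kappa=2m_1-1$ if $m_1<m_2$, and $\kappa=m_1$ if $m_1=m_2$.*

MLEs in $\mathcal M_G$ correspond to vectors of minimal norm in a group orbit [AKRS21]. Hence Theorem 1.2 is a sharp perturbation bound for Kempf–Ness minimisers, and part (c) is the case of operator scaling.

Our third main result concerns DAG models. An *unshielded collider* is a pair of edges $j\to i\leftarrow k$ with $j$ and $k$ distinct and non-adjacent.

**Theorem 1.3.** *Fix a DAG $\mathcal G$ on $m\le n$ vertices. The following are equivalent:*

*(a) $\mathcal G$ has no unshielded collider;*

*(b) the MLE is Lipschitz in the Thompson distance on positive definite sample covariances;*

*(c) every weighted complete collineation has a limit MLE, in the sense of Theorem 1.1(a).*

*If $\mathcal G$ is transitive and has an unshielded collider, then there is a collineation $(f,f_2)$ such that MLEs given $f$ exist, but no rule that is equivariant under the group of $\mathcal G$ can assign one of them to $(f,f_2)$.*

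**Related work.** Existence and uniqueness of the MLE in matrix and tensor normal models, for generic samples, are treated in [DKH21, DM21, DMW22]. The perturbation bounds we know of for these models require a spectral gap or strong convexity [KLR19, FORW26]. A recent example is [HC26, Lemma 3], which holds on an event where the Hessian is bounded below. Theorem 1.2 requires no such assumption.

For a torus, finiteness of the Lipschitz constant is a form of the theorem of Dikin, Stewart and Todd on weighted least squares [Dik74, Ste89, Tod90]. Theorem 1.2 carries this over to non-commutative groups with no loss in the constant. Weights are used to control other quantities in non-commutative optimisation in [BFG+19].

For a torus, the asymptotics in Theorem 1.1 are closely related to those of exponential penalty paths [CSM94]. In general, our graded equations pass to smaller and smaller stabilisers. This idea comes from Luna's slice theorem [Lun73] and Kirwan's partial desingularisation [Kir85], and it also underlies the iterated filtrations of [Iba23]. The closest construction we know is due to Kwong [Kwo25], in the setting of Higgs bundles. There, a stable vector with an additional $\mathbb C^*$-action is split into pieces of increasing rational order, each of minimal norm for a smaller group. Here we prove that equations of this shape determine the leading term of the MLE, and that the result depends only on the weighted complete collineation.

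**Organisation.** Sections 2 and 3 contain preliminaries. We prove Theorem 1.2(a) and (b) in Section 4. Sections 5–7 prove Theorem 1.1. We treat matrix normal models in Section 8 (Theorem 1.2(c)) and DAG models in Section 9 (Theorem 1.3). Section 10 lists open questions.

## 2. Algebraic Geometry preliminaries

We work over $\mathbb R$ and assume $n\ge m$. Repeating all observations does not change the MLEs, so this is no restriction [BHRS23, Proposition 4.1]. Families are defined for small $\epsilon>0$, and limits are taken as $\epsilon\to0$. We write $\epsilon^A=\exp(A\log\epsilon)$ and $S_Y=\frac1nY^{\mathsf T}Y$, and we view symmetric matrices as bilinear forms.

### 2.1. Complete collineations

The following adds rates to the affine lifts of [BHRS23, Section 2.2]. See [Vai84] for the underlying moduli space.

**Definition 2.1** (Weighted complete collineations). A *weighted complete collineation* $\mathbf f$ consists of rationals $a_1<\dots<a_t$ and non-zero linear maps $f_k:V_k\to W_k$. Here $V_1=\mathbb R^m$, $W_1=\mathbb R^n$, $V_{k+1}=\ker f_k$ and $V_{t+1}=0$. The space $W_{k+1}\cong\operatorname{coker}f_k$ is the orthogonal complement of $\operatorname{im}f_k$ in $W_k$. A family $Y(\epsilon)\in\mathbb R^{n\times m}$ is *stabilising* for $\mathbf f$ if
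$$\epsilon^{-a_k}Y(\epsilon)v\to f_kv\qquad\text{for all $k$ and all } v\in V_k .$$

No inner product on $\mathbb R^m$ is used. The group $\mathrm{GL}_m$ acts by precomposition, and $Y(\epsilon)g$ is stabilising for $\mathbf f g$.

To construct a stabilising family, choose linear projections $p_k:\mathbb R^m\to V_k$ and put $\tilde f=\sum_kf_kp_k$. Let $U$ be the symmetric $n\times n$ matrix acting by $a_k$ on $\operatorname{im}f_k$ and by zero on $W_{t+1}$. Then
$$Y(\epsilon)=\epsilon^U\tilde f=\sum_k\epsilon^{a_k}f_kp_k \tag{2.1}$$
is stabilising, because $f_jp_j$ vanishes on $V_k$ for $j<k$. The family $f+\epsilon f'$ of [BHRS23] has this form, for the collineation $(f,f'|_{\ker f})$ with rates $(0,1)$.

### 2.2. Complete quadrics

**Definition 2.2** (Leading terms). A *weighted complete quadric* $q$ consists of rationals $b_1<\dots<b_l$, a flag $\mathbb R^m=V_1\supsetneq\dots\supsetneq V_{l+1}=0$, and positive semidefinite forms $q_k$ on $V_k$ with kernel $V_{k+1}$. A family of symmetric matrices $\Sigma(\epsilon)$ has *leading term* $q$ if, for all $v\in V_j$ and $v'\in V_k$,
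$$\epsilon^{-b_j-b_k}\,\Sigma(\epsilon)(v,v')\to\begin{cases}q_k(v,v')&j=k,\\0&j\ne k.\end{cases}$$

We identify a positive definite matrix with the leading term of the constant family.

**Lemma 2.3.** *Let $\Sigma(\epsilon)$ have leading term $q$.*

*(a) The family is positive definite for small $\epsilon$, and it determines $q$.*

*(b) A family $\Sigma'(\epsilon)$ has leading term $q$ if and only if $d(\Sigma(\epsilon),\Sigma'(\epsilon))\to0$.*

*(c) If $\Sigma'(\epsilon)$ has leading term $q'$, then $d(\Sigma(\epsilon),\Sigma'(\epsilon))$ stays bounded if and only if $q$ and $q'$ have the same flag and rates. In that case it tends to $\max_kd(q_k,q_k')$.*

*Proof.* Choose a basis adapted to the flag, and multiply the basis vectors in $V_k\setminus V_{k+1}$ by $\epsilon^{-b_k}$. Definition 2.2 says exactly that the Gram matrix of this basis tends to the positive definite block diagonal matrix with blocks given by the $q_k$. In particular, $\Sigma(\epsilon)(v,v)$ has exact order $\epsilon^{2b_k}$ for $v\in V_k\setminus V_{k+1}$. These orders determine the flag and rates. All three claims follow, since $d$ is invariant under change of basis. ∎

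We use two sources of leading terms. First, if $Y(\epsilon)$ is stabilising for $\mathbf f$, then $S_{Y(\epsilon)}$ has the leading term with forms $\frac1nf_k^{\mathsf T}f_k$ and rates $a_k$. This holds because the $f_k$ have orthogonal images. In particular, $\tilde f$ is injective.

Second, a family has a leading term whenever the Gram matrix of some rescaled basis $\epsilon^{-b_i}v_i$, with $b_i$ rational, tends to a positive diagonal matrix. This applies to $g^{\mathsf T}\epsilon^{2X}g$ when $g$ is invertible and $X$ is symmetric with rational eigenvalues.

## 3. Algebraic Statistics preliminaries

Let $\mathrm{PD}_m$ be the cone of positive definite matrices. An MLE in a model $\mathcal M\subseteq\mathrm{PD}_m$, given $S\succeq0$, is a maximiser over $\mathcal M$ of
$$\ell_S(\Sigma)=-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}S).$$
An MLE given a sample $Y$ is an MLE given $S_Y$. We use the inner product $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$ on matrices, with norm $\|\cdot\|$. We write $\|\cdot\|_{\rm op}$ for the operator norm, and $L\ominus L'$ for the orthogonal complement of $L'$ in $L$.

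Fix a self-adjoint group $G$, and let $K=G\cap \mathrm O(m)$. The Lie algebra splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$ into antisymmetric and symmetric matrices. Let $\mathfrak a\subseteq\mathfrak p$ be a maximal commutative subspace. We use two standard facts [Kna02]:

- $G=K\exp\mathfrak p$, so that $\mathcal M_G=\exp\mathfrak p$;
- every element of $\mathfrak p$ is conjugate under $K$ to an element of $\mathfrak a$.

Since $G$ is closed under transposition, $\mathfrak g^\perp\subseteq\mathbb R^{m\times m}$ is stable under conjugation by $G$. Hence the orthogonal projection $\pi:\mathbb R^{m\times m}\to\mathfrak g$ satisfies
$$\pi[\xi,M]=[\xi,\pi M]\qquad(\xi\in\mathfrak g).\tag{3.1}$$

The next lemma is well known, compare [AKRS21].

**Lemma 3.1.** *Let $S\succeq0$ and $g\in G$.*

*(a) $\Sigma$ is an MLE given $S$ if and only if $g^{\mathsf T}\Sigma g$ is an MLE given $g^{\mathsf T}Sg$.*

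*(b) The identity is an MLE given $S$ if and only if $S-I\perp\mathfrak g$.*

*(c) If $S\succ0$, there is a unique MLE $\hat\Sigma(S)$. The map $\hat\Sigma$ is smooth and semialgebraic.*

*Proof.* The substitution in (a) changes $\ell$ by a constant. For $X\in\mathfrak p$, the function $\ell_S(e^{-\tau X})=\tau\operatorname{tr}X-\operatorname{tr}(e^{\tau X}S)$ is concave in $\tau$, with derivative $\langle X,I-S\rangle$ at zero. This gives (b).

If $S\succ0$, then $\ell_S$ has compact superlevel sets on $\mathcal M_G$, and the second derivative above is negative for $X\neq0$. So there is a unique maximiser, and it is non-degenerate. It is smooth by the implicit function theorem and semialgebraic by the Tarski–Seidenberg theorem. ∎

We call a sample $y$ *balanced* if $I$ is an MLE given $y$, that is, if
$$\langle y\xi,y\rangle=n\operatorname{tr}\xi\qquad\text{for all }\xi\in\mathfrak g .$$
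Taking $\xi=I$ gives $\|y\|^2=nm$. For $h\in G$, the sample $yh$ is balanced if and only if $(hh^{\mathsf T})^{-1}$ is an MLE given $y$. Equivalently, $h$ minimises over $G$ the function
$$\phi_y(h)=\|yh\|^2-2n\log|\det h| .$$

## 4. Relative perturbations of a sample

We bound the derivative of $\hat\Sigma$. The derivative need not commute with the sample covariance or with its perturbation. However, its norm is measured by a single dual vector, and it is enough to diagonalise that vector.

### 4.1. The constant

After an orthogonal change of basis, we may assume that $\mathfrak a$ consists of diagonal matrices. The *weights* $\chi_j(X)=X_{jj}$ span $\mathfrak a^*$. Put
$$\mathcal P=\Big\{s\in\mathbb R^m_{>0}:\sum_js_j\chi_j=\sum_j\chi_j\Big\}.$$
For $s\in\mathcal P$ and $1\le i\le m$ there is a unique $Z_{s,i}\in\mathfrak a$ with
$$\sum_js_j\,\chi_j(Z_{s,i})\,\chi_j=\chi_i .\tag{4.1}$$
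Define
$$\kappa(G)=\sup_{s\in\mathcal P}\max_i\sum_js_j|\chi_j(Z_{s,i})|.\tag{4.2}$$
This depends only on $\mathfrak a$. Its finiteness is a version of the Dikin–Stewart–Todd bound.

**Lemma 4.1.** *The constant $\kappa(G)$ is at most the maximum of $\|X\|_{\rm op}$ over those $X\in\mathfrak a$ with $|\chi_j(X)|\le1$ for all $\chi_j$ in some set of weights forming a basis of $\mathfrak a^*$. In particular, it is finite.*

*Proof.* Let $Z=Z_{s,i}$. Consider the polyhedron of $X\in\mathfrak a$ satisfying $\chi_j(X)\ge1$, $\chi_j(X)=0$ or $\chi_j(X)\le-1$, according as $\chi_j(Z)$ is positive, zero or negative. It contains a multiple of $Z$ and contains no line, so it has a vertex $X$. At a vertex, $\chi_j(X)\in\{0,\pm1\}$ on a basis of weights. By (4.1),
$$\sum_js_j|\chi_j(Z)|\le\sum_js_j\chi_j(Z)\chi_j(X)=\chi_i(X)\le\|X\|_{\rm op}.\qquad∎$$

### 4.2. Reduction to the torus

Write $\kappa=\kappa(G)$.

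**Proposition 4.2** (The speed of the MLE). *Let $S(\tau)$ be a smooth curve in $\mathrm{PD}_m$ and put $\Sigma(\tau)=\hat\Sigma(S(\tau))$. At any point where $\pm\dot S\preceq\delta S$, we have $\pm\dot\Sigma\preceq\kappa\delta\,\Sigma$.*

*Proof.* By Lemma 3.1(a), we may assume that $\Sigma=I$ at the point in question. Then $X=\dot\Sigma$ lies in $\mathfrak p$. Define an inner product on $\mathfrak p$ by $\beta(Z,Z')=\operatorname{tr}(ZSZ')$. Differentiating the condition $\Sigma^{-1/2}S\Sigma^{-1/2}-I\perp\mathfrak p$ gives
$$\beta(Z,X)=\operatorname{tr}(Z\dot S)\qquad\text{for all }Z\in\mathfrak p.\tag{4.3}$$

Choose a unit vector $v$ with $|v^{\mathsf T}Xv|=\|X\|_{\rm op}$. Let $Z\in\mathfrak p$ be the element satisfying
$$\beta(Z,Z')=v^{\mathsf T}Z'v\qquad\text{for all }Z'\in\mathfrak p.$$
Acting on all the data by an element of $K$, we may assume that $Z\in\mathfrak a$. The diagonal $s$ of $S$ lies in $\mathcal P$, since $S-I\perp\mathfrak a$. Restricting the last equation to $Z'\in\mathfrak a$ gives
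$$\sum_js_j\chi_j(Z)\chi_j=\sum_iv_i^2\chi_i.$$
Hence $Z=\sum_iv_i^2Z_{s,i}$ is a convex combination of the $Z_{s,i}$. Since $|\dot S_{jj}|\le\delta s_j$, equation (4.3) yields
$$\|X\|_{\rm op}=|\beta(Z,X)|=\Big|\sum_j\chi_j(Z)\dot S_{jj}\Big|\le\delta\sum_js_j|\chi_j(Z)|\le\kappa\delta .\qquad∎$$

*Proof of Theorem 1.2(a).* Put $\delta=d(S,S')$. Suppose first that $S,S'\succ0$. Write $S=C^{\mathsf T}C$ and $S'=C^{\mathsf T}e^HC$, with $H$ symmetric and $\|H\|_{\rm op}=\delta$. The curve $S(\tau)=C^{\mathsf T}e^{\tau H}C$ satisfies $\pm\dot S\preceq\delta S$. By Proposition 4.2, the derivative of $\log v^{\mathsf T}\hat\Sigma(S(\tau))v$ has absolute value at most $\kappa\delta$, for every $v\ne0$. Integrating over $[0,1]$ gives the claim.

In general, we may assume that $\Sigma=I$. For $0<\eta<1$, put $S_\eta=(1-\eta)S+\eta I$, and define $S'_\eta$ likewise. Then $d(S_\eta,S'_\eta)\le\delta$, and $\hat\Sigma(S_\eta)=I$ by Lemma 3.1(b). So $\hat\Sigma(S'_\eta)$ lies in the compact ball of radius $\kappa\delta$ about $I$ in $\mathcal M_G$. Any limit point as $\eta\to0$ maximises $\ell_{S'}$. ∎

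*Proof of Theorem 1.2(b).* A diagonal matrix $M$ that is orthogonal to $\mathfrak a$ is orthogonal to $\mathfrak g$. Indeed, $\pi M\in\mathfrak p$ commutes with $\mathfrak a$ by (3.1), so it lies in $\mathfrak a$ and therefore vanishes.

Fix $s\in\mathcal P$ and $Z=Z_{s,i}$. Choose signs $\sigma_j=\pm1$ with $\sigma_j\chi_j(Z)\ge0$, and let $S(\tau)=\operatorname{diag}(s_je^{\tau\sigma_j})$. Then $d(S(0),S(\tau))=|\tau|$.

Taking $M=S(0)-I$ shows that $\hat\Sigma(S(0))=I$. Taking $M=ZS(0)-e_ie_i^{\mathsf T}$ shows that $\beta(Z,X)=X_{ii}$ for all $X\in\mathfrak p$. By (4.3), the derivative $X$ of the MLE at $\tau=0$ satisfies
$$\|X\|_{\rm op}\ge X_{ii}=\sum_js_j|\chi_j(Z)|.$$
Every Lipschitz constant is at least $\|X\|_{\rm op}$, and hence at least $\kappa$. ∎

## 5. From bounded speed to one-parameter subgroups

Put $D=\epsilon\,\frac{d}{d\epsilon}$. A non-zero semialgebraic germ $x(\epsilon)$ with values in a vector space has a convergent Puiseux expansion [BCR98]. Thus
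$$x=\epsilon^c(x_0+o(1)),\qquad Dx=\epsilon^c(cx_0+o(1)),\tag{5.1}$$
for some $c\in\mathbb Q$ and $x_0\ne0$. In particular, if $x$ is bounded then it converges, and $Dx\to0$.

The next result is in the spirit of Schmid's nilpotent orbit theorem [Sch73], where a bound on the speed of a period map forces it to approach an orbit.

**Proposition 5.1.** *Let $\Sigma(\epsilon)\in\mathcal M_G$ be semialgebraic, with $\pm D\Sigma\preceq L\Sigma$ for a constant $L$. Then there exist $g\in G$ and a diagonalisable $A\in\mathfrak g$ with rational eigenvalues such that*
$$\Sigma(\epsilon)^{1/2}=(I+o(1))\,\epsilon^Ag .$$

*Proof.* Let $\Sigma=R^{\mathsf T}R$ be the Cholesky factorisation. The matrix $B=(DR)R^{-1}$ is triangular, and $B+B^{\mathsf T}=R^{-\mathsf T}(D\Sigma)R^{-1}$ is bounded. So $B$ is bounded. Write $\gamma=\Sigma^{1/2}=OR$, with $O$ orthogonal and semialgebraic. Then
$$(D\gamma)\gamma^{-1}=(DO)O^{-1}+OBO^{-1}$$
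is bounded and semialgebraic, so it has a limit $A$. Since $\gamma\in G$, we have $A\in\mathfrak g$.

For $0\neq v\in\mathbb R^m$, write $\gamma v=\epsilon^{c(v)}(\bar v+o(1))$ with $\bar v\neq0$. By (5.1), $A\bar v=c(v)\bar v$. The sets $\{v:c(v)\ge c\}\cup\{0\}$ form a flag of subspaces. Choose a basis $v_i$ adapted to it.

The $\bar v_i$ with a common value of $c(v_i)$ are independent, since a relation among them would give a combination of the $v_i$ of higher order. Those with different values lie in different eigenspaces of $A$. Hence the $\bar v_i$ form an eigenbasis of $A$, with rational eigenvalues. Defining $C\in\mathrm{GL}_m$ by $Cv_i=\bar v_i$, we obtain
$$\gamma=(I+o(1))\epsilon^AC.$$

It remains to replace $C$ by an element of $G$. As $\gamma\in G$, the coset $\epsilon^ACG$ tends to the base point of $\mathrm{GL}_m/G$. The map $\psi(\zeta)=e^\zeta G$ restricts to a chart at this point, defined on an open ball in $\mathfrak g^\perp$. It satisfies $\psi(h\zeta h^{-1})=h\psi(\zeta)$ for $h\in G$.

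In this chart, write $\epsilon^ACG=\psi(\zeta(\epsilon))$, so that $\zeta(\epsilon)\to0$. Injectivity of the chart gives $\zeta(\lambda\epsilon)=\lambda^A\zeta(\epsilon)\lambda^{-A}$ for $\lambda$ near $1$. Hence $\zeta_0=\epsilon^{-A}\zeta(\epsilon)\epsilon^A$ is constant. Therefore $C=e^{\zeta_0}g$ for some $g\in G$, and $\epsilon^AC=e^{\zeta(\epsilon)}\epsilon^Ag$. ∎

## 6. The MLE given a complete collineation

Proposition 5.1 does not identify $A$. Nor does it give a leading term, for which we need $A$ to be symmetric. We address both points by solving the likelihood equations one order at a time.

### 6.1. The graded likelihood equations

Consider a finite sum of $n\times m$ matrices
$$y(\epsilon)=\sum_{k=0}^r\epsilon^{c_k}y_k,\qquad0=c_0<c_1<\dots<c_r.\tag{6.1}$$
Write $y_{\le k}(\epsilon)$ for the sum of the terms of index at most $k$. Define Lie algebras and subspaces of $\mathbb R^{n\times m}$ by
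$$\mathfrak h_0=\mathfrak g,\qquad\mathfrak h_{k+1}=\{\xi\in\mathfrak h_k:y_k\xi=0\},\qquad T_k=\sum_{j\le k}y_j\mathfrak h_j .$$
Consider the conditions
$$(E_0)\quad y_0\text{ is balanced},\qquad\qquad(E_k)\quad y_k\perp T_k\quad(k\ge1).$$
Inserting zero terms in (6.1) does not affect them.

**Definition 6.1** (Graded likelihood equations). Let $\tilde f$ and $U$ be as in (2.1). Let $g\in G$, and let $X\in\mathfrak p$ have rational eigenvalues. The pair $(g,X)$ *solves the graded likelihood equations* if $\epsilon^U\tilde fg^{-1}\epsilon^{-X}$ contains no negative powers of $\epsilon$ and satisfies $(E_k)$ for every $k$.

When $U=0$ and $X=0$, these are the usual likelihood equations for $g^{\mathsf T}g$. In general, each $y_k$ resolves part of the ambiguity $\mathfrak h_k$ left by the earlier terms.

**Lemma 6.2.** *Suppose that $(E_0),\dots,(E_k)$ hold.*

*(a) The algebra $\mathfrak h_{k+1}$ is closed under transposition, and its elements have trace zero.*

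*(b) Both $T_k$ and $T_k^\perp$ are stable under right multiplication by $\mathfrak h_{k+1}$.*

*(c) The subspace $y_{\le k}(\epsilon)\mathfrak g$ tends to $T_k$ in the Grassmannian. There is a constant $C$ with $\epsilon^{c_k}\|\xi\|\le C\|y_{\le k}(\epsilon)\xi\|$ for all $\xi\in\mathfrak g\ominus\mathfrak h_{k+1}$ and small $\epsilon$.*

*Proof.* (a) By induction, $\mathfrak h_k$ is closed under transposition. For $\xi\in\mathfrak h_k$, condition $(E_k)$ gives
$$\|y_k\xi\|^2-\|y_k\xi^{\mathsf T}\|^2=\langle y_k[\xi,\xi^{\mathsf T}],y_k\rangle=0.$$
So $\mathfrak h_{k+1}$ is closed under transposition. The trace vanishes on $\mathfrak h_1$ by $(E_0)$.

(b) For $j\le k$, $\xi\in\mathfrak h_j$ and $\zeta\in\mathfrak h_{k+1}$, we have $y_j\xi\zeta=y_j[\xi,\zeta]\in y_j\mathfrak h_j$. So $T_k$ is stable. By (a), so is $T_k^\perp$.

(c) For $1\le j\le k$ we have $y_j\in T_{j-1}^\perp$, and hence $y_j\mathfrak h_j\subseteq T_{j-1}^\perp$ by (b). Thus the sum defining $T_k$ is direct. On $\bigoplus_{j\le k}(\mathfrak h_j\ominus\mathfrak h_{j+1})$, consider the linear maps
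$$(\xi_j)_j\mapsto y_{\le k}(\epsilon)\sum_j\epsilon^{-c_j}\xi_j.$$
Their images are the spaces $y_{\le k}(\epsilon)\mathfrak g$. They converge to the map $(\xi_j)_j\mapsto\sum_jy_j\xi_j$, which is injective with image $T_k$. Both claims follow. ∎

### 6.2. When does the MLE tend to the identity?

Call $y(\epsilon)$ *asymptotically balanced* if $y(\epsilon)h(\epsilon)$ is balanced for some family $h(\epsilon)\in G$ tending to $I$.

**Proposition 6.3.** *Suppose that $(E_0),\dots,(E_k)$ hold.*

*(a) There is a family $h(\epsilon)\to I$ in $G$, commuting with $\mathfrak h_{k+1}$, such that $y_{\le k}(\epsilon)h(\epsilon)$ is balanced.*

*(b) If $y(\epsilon)$ is asymptotically balanced and $y_{k+1}\perp T_k$, then $(E_{k+1})$ holds.*

*Proof.* For $k=0$, part (a) holds with $h=I$. Assume (a) for $k$, and assume that $y_{k+1}\perp T_k$. We prove an estimate, and deduce from it (b) for $k$ and (a) for $k+1$.

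*The estimate.* Put $\mathfrak h=\mathfrak h_{k+1}$, $\rho=\epsilon^{c_k}$ and $\eta=\epsilon^{c_{k+1}}$, so that $\eta/\rho\to0$. The sample $v=y_{\le k}(\epsilon)h(\epsilon)$ is balanced. Since $h$ commutes with $\mathfrak h$ and tends to $I$, Lemma 6.2 gives
$$v\mathfrak h=0,\qquad v\mathfrak g\to T_k,\qquad\|\xi\|=O(\|v\xi\|/\rho)\ \text{ for }\xi\in\mathfrak g\ominus\mathfrak h.\tag{6.2}$$

Let $w=\eta(y_{k+1}+o(1))$ be any family of samples. For $P\in\mathfrak p\cap\mathfrak h$ and $Q\in\mathfrak p\cap(\mathfrak g\ominus\mathfrak h)$ of norm at most one, put
$$\Delta(P,Q)=\phi_{v+w}(e^Pe^Q)-\phi_{v+w}(I),\qquad F(P)=\|y_{k+1}e^P\|^2-\|y_{k+1}\|^2 .$$
We claim that, uniformly in $P$ and $Q$,
$$\Delta(P,Q)\ge\eta^2F(P)+\tfrac12\|vQ\|^2-o(\eta^2),\qquad\Delta(P,0)=\eta^2F(P)+o(\eta^2).\tag{6.3}$$

Write $w'=we^P$, $M=e^{2Q}-I$ and $z=\|vQ\|$. We have $ve^P=v$, and so $\langle v,w'\rangle=\langle v,w\rangle$. We also have $\operatorname{tr}P=0$ and $n\operatorname{tr}Q=\langle vQ,v\rangle$. Expanding gives
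$$\Delta(P,Q)=\big(\|w'\|^2-\|w\|^2\big)+\langle v(M-2Q),v\rangle+2\langle vM,w'\rangle+\langle w'M,w'\rangle .$$
We estimate the four terms in turn.

1. The first term is $\eta^2F(P)+o(\eta^2)$. The other three vanish when $Q=0$.
2. The second is at least $z^2$, because $e^{2x}-1-2x\ge x^2$ on $[-1,1]$.
3. We have $y_{k+1}e^P\perp T_k$ by Lemma 6.2(b), so (6.2) gives $\langle vQ,w'\rangle=o(\eta z)$. Moreover, $\|vM-2vQ\|=O(z\|Q\|)=O(z^2/\rho)$. So the third term is $o(\eta z+z^2)$.
4. The fourth is $O(\eta^2\|Q\|)=O(\eta^2z/\rho)=o(\eta z)$.

Since $2\eta z\le\eta^2+z^2$, this proves (6.3).

*Part (b) for $k$.* Take $w=(y-y_{\le k})h$, so that $v+w=yh$. By hypothesis, $\phi_{v+w}$ has a global minimiser tending to $I$. By the inverse function theorem, it has the form $e^Pe^Qe^N$, where $N\in\mathfrak k$ and $P,Q\to0$. The factor $e^N$ does not change $\phi_{v+w}$.

By (6.3), the minimum of $\Delta$ is therefore at least $-o(\eta^2)$. Comparing with $\Delta(P,0)$ for fixed $P$ gives $F(P)\ge0$. Hence the derivative of $F$ at zero vanishes, so $\langle y_{k+1}\xi,y_{k+1}\rangle=0$ for symmetric $\xi\in\mathfrak h$. For antisymmetric $\xi$ this is automatic. Thus $y_{k+1}\perp T_{k+1}$.

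*Part (a) for $k+1$.* Assume $(E_{k+1})$ and take $w=\eta\, y_{k+1}h$. Put $\mathfrak h'=\mathfrak h_{k+2}$. Let $G'$ be the centraliser of $\mathfrak h'$ in $G$, with Lie algebra $\mathfrak z$.

The three summands of $\mathfrak g=\mathfrak h'\oplus(\mathfrak h\ominus\mathfrak h')\oplus(\mathfrak g\ominus\mathfrak h)$ are stable under transposition and under brackets with $\mathfrak h'$. So $\mathfrak z\cap\mathfrak p$ is the sum of its intersections $\mathfrak z_0,\mathfrak z_1,\mathfrak z_2$ with them. The products
$$e^{P'}e^Pe^Qe^N,\qquad(P',P,Q,N)\in\mathfrak z_0\times\mathfrak z_1\times\mathfrak z_2\times(\mathfrak z\cap\mathfrak k),$$
give coordinates on $G'$ near $I$. The function $\phi_{v+w}$ does not depend on $P'$ or $N$.

For $P\in\mathfrak z_1$ of norm at most one, condition $(E_{k+1})$ gives
$$F(P)=\langle y_{k+1}(e^{2P}-I-2P),y_{k+1}\rangle\ge\|y_{k+1}P\|^2,$$
and $P\mapsto y_{k+1}P$ is injective on $\mathfrak z_1$. Minimise $\Delta$ over the product of the closed unit balls of $\mathfrak z_1$ and $\mathfrak z_2$. The minimum is at most zero. By (6.3), a minimiser satisfies $P\to0$ and $\|vQ\|=o(\eta)$. By (6.2), also $Q\to0$.

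So for small $\epsilon$, the point $e^Pe^Q$ is a local minimiser of $\phi_{v+w}$ on $G'$. The sample $u=(v+w)e^Pe^Q$ therefore satisfies $S_u-I\perp\mathfrak z$.

We have $u\mathfrak h'=0$, and $\mathfrak h'$ is closed under transposition. Hence $S_u$ commutes with $\mathfrak h'$. By (3.1), $\pi(S_u-I)$ lies in $\mathfrak z$, and so it is zero. Thus $u$ is balanced, and $he^Pe^Q$ is the required family. ∎

### 6.3. Existence of a solution

**Proposition 6.4.** *The graded likelihood equations have a solution.*

*Proof.* Let $Y(\epsilon)=\epsilon^U\tilde f$. Its sample covariance $S$ is semialgebraic and satisfies $\pm DS\preceq2\|U\|_{\rm op}S$. By Proposition 4.2, we may apply Proposition 5.1 to $\hat\Sigma(S)$. The sample $Y\hat\Sigma(S)^{-1/2}$ is balanced. So we obtain $g\in G$ and $A\in\mathfrak g$ such that
$$y(\epsilon)=\epsilon^U\tilde fg^{-1}\epsilon^{-A}$$
is asymptotically balanced. Write $A=X+N$ with $X\in\mathfrak p$ and $N\in\mathfrak k$.

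The operator $\mathcal Dy=Uy-yA$ on $\mathbb R^{n\times m}$ is diagonalisable with rational eigenvalues, and $y(\epsilon)=\epsilon^{\mathcal D}y(1)$. Balanced samples form a compact set, so $y(\epsilon)$ is bounded. It therefore has the form (6.1), where the $c_k$ are the non-negative eigenvalues of $\mathcal D$ and $\mathcal Dy_k=c_ky_k$. Its limit $y_0$ is balanced. The identity
$$\mathcal D(y_j\xi)=c_jy_j\xi+y_j[A,\xi]\tag{6.4}$$
shows that $[A,\mathfrak h_k]\subseteq\mathfrak h_k$ and $\mathcal DT_k\subseteq T_k$ for all $k$.

We now alternate two steps, starting from $(E_0)$ and $N\in\mathfrak h_0$.

*Step 1: if $(E_k)$ holds and $N\in\mathfrak h_k$, then $N\in\mathfrak h_{k+1}$.* Pair the equation $(U-c_kI)y_k=y_kX+y_kN$ with $y_kN$. The left side gives zero, since $y_k^{\mathsf T}(U-c_kI)y_k$ is symmetric and $N$ is antisymmetric. Moreover,
$$\langle y_kX,y_kN\rangle=-\tfrac12\langle y_k[X,N],y_k\rangle .$$
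This vanishes by $(E_k)$, because $[X,N]=[A,N]$ is a traceless element of $\mathfrak h_k$. Hence $\|y_kN\|^2=0$.

*Step 2: if $(E_0),\dots,(E_k)$ hold and $N\in\mathfrak h_{k+1}$, then we can change $g$ so that $(E_{k+1})$ also holds.* The adjoint of $\mathcal D$ is $y\mapsto\mathcal Dy+2yN$, which preserves $T_k$ by Lemma 6.2(b). So orthogonal projection onto $T_k$ commutes with $\mathcal D$. By (6.4), the projection of $y_{k+1}$ can be written as
$$\sum_{j\le k}y_j\xi_j,\qquad\xi_j\in\mathfrak h_j,\quad[A,\xi_j]=(c_{k+1}-c_j)\xi_j .$$

Replacing $g$ by $e^{\xi_j}g$ multiplies $y(\epsilon)$ on the right by $\exp(-\epsilon^{c_{k+1}-c_j}\xi_j)$. This factor tends to $I$, so the family stays asymptotically balanced. Since $y(\epsilon)\xi_j=\epsilon^{c_j}(y_j\xi_j+o(1))$, the replacement leaves $y_0,\dots,y_k$ unchanged and subtracts $y_j\xi_j$ from $y_{k+1}$. After doing this for each $j$, we have $y_{k+1}\perp T_k$. Proposition 6.3(b) now gives $(E_{k+1})$.

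At the end, all the conditions $(E_k)$ hold and $N\in\mathfrak h_{r+1}$. But $\sum_ky_k=\tilde fg^{-1}$ is injective, so $\mathfrak h_{r+1}=0$. Hence $A=X$ is symmetric, and $(g,X)$ is a solution. ∎

*Proof of Theorem 1.1(a) and (b).* A solution exists by Proposition 6.4. Let $(g,X)$ be any solution, and let $Y(\epsilon)$ be the family (2.1). By Proposition 6.3(a) with $k=r$, there is $h(\epsilon)\to I$ in $G$ such that $Y(\epsilon)g^{-1}\epsilon^{-X}h(\epsilon)$ is balanced. Therefore
$$\hat\Sigma(S_{Y(\epsilon)})=g^{\mathsf T}\epsilon^X(hh^{\mathsf T})^{-1}\epsilon^Xg,$$
and its distance from $g^{\mathsf T}\epsilon^{2X}g$ tends to zero.

Now let $Y'(\epsilon)$ be any stabilising family. Then $d(S_{Y(\epsilon)},S_{Y'(\epsilon)})\to0$, by Lemma 2.3(b). By Theorem 1.2(a), the distance between their MLEs also tends to zero. So $\hat\Sigma(S_{Y'(\epsilon)})$ has the same leading term as $g^{\mathsf T}\epsilon^{2X}g$. Uniqueness follows from Lemma 2.3(a), and equivariance from Lemma 3.1(a). ∎

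## 7. Complete collineations as a sample space

### 7.1. How does the limit MLE relate to the original sample?

*Proof of Theorem 1.1(c).* Put $S=S_{f_1}$. Let $S(\epsilon)$ be the sample covariance of (2.1), with MLE $\Sigma(\epsilon)$. Then $S(\epsilon)\succeq S$ and $S(\epsilon)\to S$. For every $\Sigma\in\mathcal M_G$,
$$\ell_S(\Sigma(\epsilon))\ge\ell_{S(\epsilon)}(\Sigma(\epsilon))\ge\ell_{S(\epsilon)}(\Sigma)\to\ell_S(\Sigma).$$
Hence the first two quantities tend to the supremum of $\ell_S$ over $\mathcal M_G$.

We have $\operatorname{tr}(\Sigma(\epsilon)^{-1}S)\le\operatorname{tr}(\Sigma(\epsilon)^{-1}S(\epsilon))=m$. So replacing $\Sigma(\epsilon)$ by the ray, whose distance from it tends to zero, changes $\ell_S$ by $o(1)$. This proves the first claim. The second follows from
$$\ell_{S(\epsilon)}(\Sigma(\epsilon))=-\log\det\Sigma(\epsilon)-m=2\operatorname{tr}(X)\log(1/\epsilon)+O(1).\qquad∎$$

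*Proof of Theorem 1.1(d).* Let $\Sigma$ be an MLE given $f$. By Lemma 3.1, it is the MLE given $(1-\epsilon^2)S_f+\epsilon^2\Sigma$ for all small $\epsilon$. This family has leading term $(S_f,\Sigma|_{\ker f})$, with rates $(0,1)$. Since $n\ge m$, we can choose $f_2$ with $\frac1nf_2^{\mathsf T}f_2=\Sigma|_{\ker f}$. Then $\hat q(f,f_2)=\Sigma$, by Lemma 2.3(b) and Theorem 1.2(a).

For any other injective $f_2$, the MLEs along a stabilising family stay at bounded distance from $\Sigma$, by Lemma 2.3(c) and Theorem 1.2(a). Hence $X=0$. By part (c), the limit MLE $g^{\mathsf T}g$ is an MLE given $f$. ∎

### 7.2. The statistical model

Let $q$ be a weighted complete quadric with flag $(V_k)$. We define a distribution $\mathbb P_q$ on weighted complete collineations with the same rates as $q$. Having drawn $f_1,\dots,f_{k-1}$, choose an orthonormal basis of $W_k$. Draw the rows of $f_k$ independently from the centred Gaussian on $V_k^*$ with covariance $q_k$.

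Since $\dim W_k=n-m+\dim V_k\geq\dim V_k$, we have $\ker f_k=V_{k+1}$ almost surely. The distribution does not depend on the bases, by orthogonal invariance. This is a Gaussian version of the sampling procedure in [BHRS23, Section 10.1].

**Definition 7.1** (The completed model). The *completed model* $\overline{\mathcal M}_G$ is the set of leading terms of the rays $g^{\mathsf T}\epsilon^{2X}g$, where $g\in G$ and $X\in\mathfrak p$ has rational eigenvalues. It parametrises the distributions $\mathbb P_q$.

The completed model contains $\mathcal M_G$, with its usual sampling distributions, and $\hat q$ takes values in it. As in [BHRS23], the estimator is defined as a limit of MLEs. We do not claim that it maximises a density of $\mathbb P_q$.

**Proposition 7.2** (Theorem 1.1(e)). *Let $q\in\overline{\mathcal M}_G$ and draw $\mathbf f$ from $\mathbb P_q$. Almost surely, $\hat q=\hat q(\mathbf f)$ has the same flag and rates as $q$, and*
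$$\max_kd(\hat q_k,q_k)\le\kappa(G)\max_kd\big(\tfrac1nf_k^{\mathsf T}f_k,\,q_k\big).$$
*The right side tends to zero in probability as $n\to\infty$.*

*Proof.* A ray with leading term $q$ lies in $\mathcal M_G$, so each of its points is its own MLE. Apply Theorem 1.2(a) to this ray and the sample covariances of a stabilising family for $\mathbf f$. Lemma 2.3(c) then gives the first claim. The second is the law of large numbers, since $f_k$ has $n-m+\dim V_k$ independent rows. ∎

## 8. Matrix normal models

The matrix normal model has group $G=\{g_1\otimes g_2:g_i\in\mathrm{GL}_{m_i}\}$. We assume $m_1\le m_2$. The elements of $\mathfrak a$ have diagonal entries $x_i-z_j$, so the weights are the edges of the complete bipartite graph on rows $i$ and columns $j$. The set $\mathcal P$ consists of the positive matrices $s$ with row sums $m_2$ and column sums $m_1$.

For the weight $(i_0,j_0)$, equation (4.1) says that the numbers
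$$c_{ij}=s_{ij}(x_i-z_j)$$
form a unit flow from row $i_0$ to column $j_0$. Thus $\kappa$ is the supremum of $\sum|c_{ij}|$ over these electrical flows. The flow extends continuously to those $s$ in the closure of $\mathcal P$ whose support is connected, since (4.1) is non-singular there.

### 8.1. Rectangular matrices

*Proof of Theorem 1.2(c) for $m_1<m_2$.* A basis of weights is a spanning tree, and a path from a row to a column has at most $2m_1-1$ edges. So $\kappa\le2m_1-1$, by Lemma 4.1.

For the lower bound, divide $[0,m_1m_2]$ into $m_1$ equal row intervals, and also into $m_2$ equal column intervals. Let $s_{ij}$ be the length of the intersection of row $i$ with column $j$. Whenever row $i$ and column $j$ end at the same interior point, subtract $\frac12$ from $s_{ij}$ and $s_{i+1,j+1}$, and add $\frac12$ to $s_{i,j+1}$ and $s_{i+1,j}$.

The result lies in the closure of $\mathcal P$ and has connected support. Column intervals are shorter than row intervals. Hence each column is joined to one row or to two consecutive rows, and the last column is joined only to the last row. The distance from the first row to the last column is therefore $2m_1-1$. Any unit flow between them on this support has $\sum|c_{ij}|\ge2m_1-1$. ∎

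### 8.2. Square matrices

*Proof of Theorem 1.2(c) for $m_1=m_2=p$.* Reorder the rows and columns so that $x$ and $z$ are non-increasing. Choose $\sigma_i=\pm1$ with $\sigma_i(x_i-z_i)\ge0$, and put
$$x_i'=-i+\sigma_i/2,\qquad z_i'=-i-\sigma_i/2 .$$
These sequences are non-increasing, and $|x_i'-z_j'|\le p$. We claim that
$$\sum_{i,j}s_{ij}|x_i-z_j|\le\sum_{i,j}s_{ij}(x_i-z_j)(x_i'-z_j').\tag{8.1}$$
By (4.1), the right side equals $x'_{i_0}-z'_{j_0}$. So (8.1) implies $\kappa\le p$.

For fixed $x$ and $z$, inequality (8.1) is linear in $s$. By Birkhoff's theorem, it suffices to prove it when $s$ is a permutation matrix, that is, a matching of rows with columns.

Write $x_i-z_j$ as the integral over $\tau$ of $\mathbf 1_{x_i>\tau}-\mathbf 1_{z_j>\tau}$. It suffices to compare the integrands for each $\tau$. Suppose $\alpha$ of the $x_i$ and $\beta$ of the $z_j$ exceed $\tau$. By symmetry we may assume $\alpha\ge\beta$, so that $\sigma_i=1$ for $\beta<i\le\alpha$.

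Suppose $r$ matched pairs have $i>\alpha$ and $j\le\beta$. Then $r+\alpha-\beta$ pairs have $i\le\alpha$ and $j>\beta$. The left integrand is $2r+\alpha-\beta$. By monotonicity of $x'$ and $z'$, the right integrand is at least
$$\sum_{\beta-r<i\le\alpha}x_i'-\sum_{\beta<j\le\alpha+r}z_j'+\sum_{\beta-r<j\le\beta}z_j'-\sum_{\alpha<i\le\alpha+r}x_i'.$$
Using $x'_i+z'_i=-2i$ and $x'_i-z'_i=\sigma_i$, this equals $\alpha-\beta+2r(r+\alpha-\beta)$. That is at least $2r+\alpha-\beta$, which proves (8.1).

The lower bound is clear for $p=1$. For $p\ge2$, let $s$ be tridiagonal, with off-diagonal entries $\eta>0$ and row sums $p$. Consider the flow from row $1$ to column $p$. It stays bounded as $\eta\to0$, so $x_i-z_i=O(1)$. Conservation of flow and the definition of $c$ give
$$c_{i,i+1}-c_{i+1,i}=1,\qquad c_{i,i+1}+c_{i+1,i}=\eta(x_i-z_i+x_{i+1}-z_{i+1})\to0 .$$
So the $2(p-1)$ off-diagonal currents tend to $\pm\frac12$. Also $c_{11}=1-c_{12}$ and $c_{pp}=1-c_{p-1,p}$ tend to $\frac12$. Hence $\kappa\ge p$. ∎

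**Example 8.1** (Fractional rates). Take $m_1=m_2=2$ and $n=4$, with variables ordered $11,12,21,22$. Let $f_1=2\operatorname{diag}(0,1,1,1)$ and $f_2(e_1)=2e_1$, with rates $(0,1)$. Put
$$g=I/\sqrt2,\qquad X=\operatorname{diag}(\tfrac12,0,0,-\tfrac12).$$
With $\tilde f=2I$, the family in Definition 6.1 is $y_0+\epsilon^{1/2}y_1$, where
$$y_0=\sqrt8\operatorname{diag}(0,1,1,0),\qquad y_1=\sqrt8\operatorname{diag}(1,0,0,1).$$
The sample $y_0$ is balanced, $\mathfrak h_1=\mathbb RX$, and $y_1$ is orthogonal to $y_0\mathfrak g$ and to $y_1X$. So $(g,X)$ solves the graded likelihood equations. This agrees with the exact MLE given $\operatorname{diag}(\epsilon^2,1,1,1)$, which is
$$\tfrac{1+\epsilon}2\operatorname{diag}(\epsilon,1,1,\epsilon^{-1}).$$
Here a two-term collineation has a three-term limit MLE, with rates $-\frac12,0,\frac12$. Since $\operatorname{tr}X=0$ and $X\ne0$, the likelihood given $f_1$ is bounded but has no maximiser.

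## 9. Directed Gaussian graphical models

Number the vertices of a DAG $\mathcal G$ so that parents precede children. Put $L_i=\operatorname{span}\{e_j:j\to i\}$ and $L_i^+=L_i+\mathbb Re_i$.

For $S\succ0$, the MLE is found by regressing each variable on its parents [BHRS23, Section 3.2]. Explicitly, let $r_i\in e_i+L_i$ be the vector that is $S$-orthogonal to $L_i$. Then the MLE $\hat\Sigma$ is the inner product for which the $r_i$ are orthogonal and $\hat\Sigma(r_i,r_i)=S(r_i,r_i)$.

### 9.1. When there is no unshielded collider

*Proof that (a) implies (b) and (c) in Theorem 1.3.* We first recall why $\hat\Sigma$ and $S$ agree on each $L_i^+$. The parents of $i$ are pairwise adjacent, so $L_i\subseteq L_j^+$ for the last parent $j$, if there is one. By induction the two forms agree on $L_i$. The vector $r_i$ is orthogonal to $L_i$ for both forms, and has the same length for both.

For a subspace $L$, put $\Pi_L=\sum uu^{\mathsf T}$, where $u$ runs over an $S$-orthonormal basis of $L$. For a coordinate subspace, this is the inverse of a principal submatrix of $S$, padded with zeros. We have
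$$\hat\Sigma^{-1}=\sum_i\big(\Pi_{L_i^+}-\Pi_{L_i}\big).$$
Each of these $2m$ terms satisfies $\Pi_L\preceq\hat\Sigma^{-1}$, because $S$ and $\hat\Sigma$ agree on $L$. If $\pm\dot S\preceq\delta S$, then $\pm\dot\Pi_L\preceq\delta\Pi_L$. So the derivative of $\hat\Sigma^{-1}$ lies between $\pm2m\delta\,\hat\Sigma^{-1}$. Integrating as in Section 4 gives (b), with constant $2m$.

For (c), let $S(\epsilon)$ have leading term $q$, with flag $(V_k)$ and rates $a_k$. For each $i$, let $k=k(i)$ be maximal such that $e_i+L_i$ meets $V_k$. Choose $r_i^0$ in this intersection minimising $q_k$. Then $q_k(r_i^0,r_i^0)>0$, and $r_i^0$ is $q_k$-orthogonal to $L_i\cap V_k$.

Choose a basis of $L_i$ adapted to the induced flag, and rescale it as in Lemma 2.3. Its Gram matrix has a positive definite limit, and its pairings with $\epsilon^{-a_k}r_i^0$ tend to zero. So the $S(\epsilon)$-orthogonal projection of $r_i^0$ onto $L_i$, which is $r_i^0-r_i(\epsilon)$, has length $o(\epsilon^{a_k})$. This vector has the same length for $\hat\Sigma$.

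Hence the $\hat\Sigma$-Gram matrix of the basis $\epsilon^{-a_{k(i)}}r_i^0$ tends to $\operatorname{diag}(q_{k(i)}(r_i^0,r_i^0))$. Thus the MLE has a leading term, which depends only on $q$. ∎

### 9.2. When there is an unshielded collider

*End of the proof of Theorem 1.3.* Let $j\to i\leftarrow k$ be an unshielded collider, with $j<k$. Take a sample $f$ whose columns are orthonormal, except that columns $j$ and $k$ are equal. No column lies in the span of its parent columns, so an MLE given $f$ exists [BHRS23, Section 3.2].

Choose a unit vector $z\perp\operatorname{im}f$. Define $f_2$ on $\ker f=\mathbb R(e_j-e_k)$ by $f_2(e_j-e_k)=z$. For every $\tau\in\mathbb R$, the family
$$Y_\tau(\epsilon)=f+\epsilon\,z(e_j+\tau e_i)^{\mathsf T}$$
is stabilising for $(f,f_2)$, with rates $(0,1)$.

For this family, $r_k=e_k$ and $r_i=e_i-\tau(e_j-e_k)$, and both have squared length $1/n$. The vector $e_j$ lies in the span of $r_1,\dots,r_j$. So the three terms of $e_i=r_i-\tau r_k+\tau e_j$ are $\hat\Sigma$-orthogonal, and
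$$\hat\Sigma(e_i,e_i)\ge(1+\tau^2)/n,$$
with equality for $\tau=0$. Hence the MLEs given $Y_0(\epsilon)$ and $Y_1(\epsilon)$ stay at distance at least $\log2$, while the distance between the sample covariances tends to zero. Both (b) and (c) fail.

Finally, let $\mathcal G$ be transitive. Its group acts on samples by rescaling columns and by adding multiples of parent columns to child columns. It contains right multiplication by
$$u=I+(e_j-e_k)e_i^{\mathsf T}.$$
We have $fu=f$, and $u$ is the identity on $\ker f$. So $u$ fixes $(f,f_2)$. An equivariant rule must therefore assign to $(f,f_2)$ a matrix with $u^{\mathsf T}\Sigma u=\Sigma$. No positive definite matrix has this property, since $u$ is unipotent and $u\ne I$. ∎

This is consistent with the limit theorems of [BHRS23]. In the example above, their construction uses the standard inner product on $\mathbb R^m$ to select the family $Y_0$.

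## 10. Outlook

Theorems 1.1 and 1.3 cover self-adjoint groups and the groups of transitive DAGs. The obstruction in Section 9.2 is a unipotent element that fixes a complete collineation whose first term has an MLE.

**Question 1.** For a non-reductive group whose model has a unique MLE given every sample of full rank, is this the only obstruction to the existence of limit MLEs?

Formula (4.2) reduces the sensitivity of tensor scaling to a problem about arrays with uniform marginals.

**Question 2.** How fast does $\kappa$ grow for the $p\times p\times p$ tensor normal model?

The graded likelihood equations verify a proposed limit MLE by linear algebra, but our existence proof gives no efficient way to find one.

**Question 3.** For matrix normal models, can the rates of the limit MLE be computed in polynomial time?
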